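# Feasible Prediction: Dominating Samplable Measures up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** One prediction is more general than another when its measure dominates the other up to a multiplicative constant. We ask whether an efficient prediction can be as general as an efficient generative process. We prove that every measure on the Cantor space sampled by polynomial-size circuits is dominated by a measure whose next-bit probabilities are computed by polynomial-size circuits if and only if auxiliary-input hitting set generators do not exist. The constant can then be taken to be $1+\epsilon$, so the total excess logarithmic loss is arbitrarily small on every infinite sequence.

We also determine what happens otherwise. The excess loss can be kept within $O(n^\gamma)$ for every $\gamma>0$ if ordinary hitting set generators do not exist, and for no $\gamma<1$ if they do. Relative to an oracle, the bounds $O(n^\gamma)$ are attainable while domination is not.

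**Keywords:** Algorithmic probability · Universal induction · Domination · Hitting set generator

## 1 Introduction

Producing data from a model is often easy. Predicting the same data can be hard, because the predictor does not see the coins that the model has tossed. How much does an efficient predictor have to lose? Can the loss stay bounded forever, on every sequence?

Without limits on computation, Solomonoff's algorithmic probability [17] achieves this, since it dominates every computable measure up to a constant. Miyabe [14] used such domination to compare computable predictions. In his framework, a measure $\nu$ *witnesses* a property if all computable measures dominating $\nu$ have it. He observed that a witness running in feasible time can be mixed into an existing program at a reasonable cost, and he raised the question of how hard it is to add a property.

The natural witnesses are generative models, which are easy to sample but need not be easy to evaluate. We therefore ask:

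*Is every efficiently samplable measure dominated by an efficient prediction?*

We measure efficiency by circuit size. Theorem 3.1 says that the answer is yes exactly when auxiliary-input hitting set generators do not exist. It also shows a gap. If the worst-case regret on $n$ bits can always be made $n^{o(1)}$, then it can always be made smaller than any constant $\epsilon>0$. Theorem 4.1 shows a second gap, from regret $n^{0.99}$ down to $n^{0.01}$, which is governed by ordinary hitting set generators. Theorem 4.3 separates the two levels relative to an oracle. Thus no relativizing argument derives domination from regret $n^{0.01}$.

Two bounds on the answer follow from classical work. Approximate counting [18] gives domination if $\mathrm{NP}\subseteq\mathrm{P/poly}$, and one-way functions rule it out (see [1]). Prediction and coding on typical data are tied to the absence of one-way functions [7,10].

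The closest results are more recent. Hirahara and Nanashima [8] obtained polynomial-time inductive inference from the average-case easiness of time-bounded Kolmogorov complexity. Their guarantee holds with high probability over the data. Kabanets and Kolokolova [11] characterized worst-case chain rules for time-bounded complexity, both conditional and unconditional. These rules lose a logarithmic term for each block, which is too much when the blocks are single bits. Here the blocks are single bits, there are infinitely many of them, and the total loss is $\epsilon$ on every sequence. On the other hand, the algorithms in [8,11] are uniform. Our circuits are computable, but except in Corollary 4.2 we do not claim that they can be found quickly.

The proof uses the relation between logarithmic loss and pseudoentropy due to Vadhan and Zheng [19], and the hashing construction of Haitner, Reingold and Vadhan [4]. See [3,13] for their connection with compression. We apply these tools to a worst-case distribution, which need not be samplable. Two further constructions deal with the infinite horizon. The first passes a guess of the hidden coins from one time scale to the next. The second hides an auxiliary input in the data before the predictor is large enough to notice it.

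Section 2 collects definitions and known tools. Section 3 characterizes domination. Section 4 treats unbounded regret and gives the separation.

## 2 Preliminaries

### 2.1 Domination and Regret

All measures are probability measures on $2^\omega$. We write $\mu(\sigma)$ for the measure of the cylinder of $\sigma$, and $\mu(\tau|\sigma)=\mu(\sigma\tau)/\mu(\sigma)$. The base of $\log$ is 2.

We say that $\xi$ has *regret* $\rho$ against $\mu$ if
$$\mu(\sigma)\le 2^{\rho(|\sigma|)}\,\xi(\sigma)\quad\text{for all }\sigma\in2^{<\omega}.$$
If $\rho$ can be taken constant, then $\xi$ *m-dominates* $\mu$. A sequence $X$ is *$\mu$-computably random* if $\mu(X_{\le n})>0$ for all $n$ and $\nu(X_{\le n})/\mu(X_{\le n})$ is bounded for each computable measure $\nu$.

**Theorem 2.1 ([14, Theorem 3.1]).** *If $\mu,\xi$ are computable and $\xi$ m-dominates $\mu$, then $\xi(1|X_{<n})-\mu(1|X_{<n})\to0$ for every $\mu$-computably random $X$.*

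### 2.2 Samplable and Feasible Measures

The size of a Boolean circuit is its total number of inputs, gates and outputs. A *polynomial family* is a computable sequence of circuits whose $n$-th member has size $n^{O(1)}$. No time bound is imposed on finding that member. Each circuit chosen below is specified by a decidable condition, so exhaustive search makes our families computable.

**Definition 2.2.** *A measure is* samplable *if it is the distribution of $G_1(R)G_2(R)\cdots$, where $R\in2^\omega$ is uniform and $(G_n)$ is a polynomial family. Each $G_n$ reads an initial segment of $R$ and outputs one bit.*

*A measure $\xi$ is* feasible *if the $n$-th member of some polynomial family maps each $\sigma\in\{0,1\}^{n-1}$ to the dyadic rational $\xi(1|\sigma)\in(0,1)$.*

Outputs are read as binary fractions, with the all-zero output read as $1/2$. Feasible measures are samplable, and samplable measures are computable. Given a sampler, we write $G^N$ for the circuit producing its first $N$ bits and $m(N)$ for its number of inputs. We may assume that $m$ is nondecreasing and that, for some integer $a\ge1$, $G^N$ has size at most $N^a$ for all $N\ge2$.

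**Remark 2.3.** Exact computation is not essential. Suppose that a polynomial family approximates the $n$-th prediction of $\xi$ by $\tilde p\in[0,1]$ within $\epsilon_n=2^{-n-1}$. The prediction $(1-2\epsilon_n)\tilde p+\epsilon_n$ gives each bit at least $1-2\epsilon_n$ times its probability under $\xi$. Hence it defines a feasible measure m-dominating $\xi$.

### 2.3 Hitting Set Generators

A *generator* is a polynomial-time function $g$ that maps $(z,v)\in\{0,1\}^b\times\{0,1\}^{b-1}$ into $\{0,1\}^b$ for every $b\geq 1$. We call $z$ the auxiliary input and $v$ the seed. The generator is *plain* if it does not depend on $z$. A circuit $T$ *avoids $g$ at length $b$* if, for every $z\in\{0,1\}^b$,
$$T(z,g(z,v))=0\ \text{ for all }v,\qquad \Pr_{y\in\{0,1\}^b}[T(z,y)=1]\ge\tfrac14 .$$

**Definition 2.4 (cf. [6,15]).** *A generator is an* auxiliary-input hitting set generator *if no polynomial family avoids it at all lengths. A plain generator with this property is a* hitting set generator.

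Let $\gamma\in(0,1)$ be rational. A generator has *stretch $b^\gamma$* if it uses only the first $b-\lceil b^\gamma\rceil$ bits of its seed. We then omit the unused bits. We need the following statements.

- $\mathrm{Av}^*(\gamma)$: every generator of stretch $b^\gamma$ is avoided by polynomial-size circuits at all sufficiently large lengths that are powers of 2.
- $\mathrm{Av}(\gamma)$: the same holds for plain generators.

If there is no auxiliary-input hitting set generator, then $\mathrm{Av}^*(\gamma)$ holds. If there is no hitting set generator, then $\mathrm{Av}(\gamma)$ holds.

### 2.4 Hashing and Pseudoentropy

A uniformly random $k\times N$ Toeplitz matrix $H$ over $\mathrm{GF}(2)$ is given by $N+k-1$ bits, and $Hy$ is uniform for every $y\neq0$. We use the leftover hash lemma [5] in the following form.

**Lemma 2.5.** *Let $(V,Y)$ be independent of $H$, with $Y\in\{0,1\}^N$. Suppose that $\Pr[Y=y\mid V=v]\le2^{-k-\Delta}$ with probability at least $1-\beta$ over $(v,y)\sim(V,Y)$. Then $(V,H,HY)$ is within statistical distance $\beta+2^{-\Delta/2}$ of $(V,H,U)$, where $U\in\{0,1\}^k$ is uniform and independent.*

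Indeed, for each $v$ the usual collision bound applies to the part of the distribution that satisfies the inequality. The remaining part contributes at most its mass.

The next lemma is a form of the theorem of Vadhan and Zheng [19]. We prove the version that we use. Let $\mathrm{Ent}(p)$ denote the binary entropy in bits.

**Lemma 2.6.** *Let $V$ be a random string of fixed length, $B$ a jointly distributed bit, and $0<\eta<1$. Let $\mathcal F$ be the set of $\{-1,0,1\}$-valued functions of $V$ with circuits of size at most $S$, where $S\ge|V|$. There is a function $p$ with values in $(0,1)$ such that:*

*(i) $|E[(B-p(V))f(V)]|\le\eta$ for all $f\in\mathcal F$;*

*(ii) some circuit of size $(S/\eta)^{O(1)}$ computes a prediction $q$ with $E[-\log q(B|V)]\le E[\mathrm{Ent}(p(V))]+\eta$.*

*Proof.* For $\alpha\in\mathbb R^{\mathcal F}$ let $F_\alpha=\sum_f\alpha_ff$. Put
$$L(F)=E[\ln(1+e^{F(V)})-BF(V)].$$
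This is the expected loss, in nats, of the prediction $e^F/(1+e^F)$. The continuous function $L(F_\alpha)+\eta\|\alpha\|_1$ is at least $\eta\|\alpha\|_1$ and equals $\ln2$ at 0. So it has a minimizer $\alpha$ with $A=\|\alpha\|_1\le1/\eta$. Let $F=F_\alpha$ and $p=e^F/(1+e^F)$.

The derivative of $L$ at $F$ in the direction $f$ is $E[(p-B)f]$. Varying one coordinate of $\alpha$ therefore gives (i). Scaling $\alpha$ gives $E[(B-p)F]=\eta A$. Hence
$$(\ln2)\,E[\mathrm{Ent}(p)]=E[\ln(1+e^F)-pF]=L(F)+\eta A\ge L(F).$$

If $A=0$, take $q=1/2$. Otherwise, $F/A$ is the mean of a random signed member of $\mathcal F$. Take $M=\lceil16/\eta^4\rceil$ independent draws and let $\tilde F$ be $A$ times their average. For some outcome of the draws, $E|\tilde F-F|\le A/\sqrt M\le\eta/4$.

The function $\tilde F$ is $A/M$ times an integer in $[-M,M]$, and $|\tilde F|\le1/\eta$. A table with $2M+1$ entries of $O(1/\eta)$ bits thus gives a dyadic $q$ with $|\ln\frac{q}{1-q}-\tilde F|\le\eta/4$. The integrand of $L$ is 1-Lipschitz in $F$, so the loss of $q$ is at most $L(F)+\eta/2$ nats. This proves (ii). □

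## 3 Domination by Feasible Measures

### 3.1 Domination Results

**Theorem 3.1.** *The following are equivalent.*

*(i) Every samplable measure is m-dominated by a feasible measure.*

*(ii) For every samplable $\mu$ and every $\epsilon>0$, there is a feasible $\xi$ with $\mu(\sigma)\le(1+\epsilon)\xi(\sigma)$ for all $\sigma\in2^{<\omega}$.*

*(iii) Against every samplable measure, some feasible measure has regret $n^{o(1)}$.*

*(iv) There is no auxiliary-input hitting set generator.*

Notice that (ii) includes strings of exponentially small probability. It does not say that $\xi$ approximates $\mu$ on them, since $\xi$ may be much larger there.

**Corollary 3.2.** *Condition (iv) holds if and only if every property with a samplable witness has a feasible witness. Under (iv), for each $a$ there is one feasible $\xi$ that m-dominates all measures $\mu$ whose $n$-th bit is sampled by a Turing machine in time $O(n^a)$. Its predictions converge to those of each such $\mu$ along every $\mu$-computably random sequence.*

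*Proof.* A computable measure m-dominating a witness is a witness. Conversely, a witness of the property "m-dominates $\mu$" itself m-dominates $\mu$. This gives the first claim.

For the second, split the coins into three tracks. The position of the first 1 on the first track selects $e$ with probability $2^{-e}$. If $e<n$, compute the $n$-th bit by running the $e$-th machine on input $1^n$ for $n^{a+1}$ steps, with the second track as its coin tape. If $e\ge n$ or the machine gives no output, copy the $n$-th bit of the third track. This defines a samplable measure $\nu$.

If the $e$-th machine samples $\mu$ in time $O(n^a)$, then given $e$ only the first $n_0$ bits can be affected by copying, for some $n_0$. Hence $\nu\ge2^{-e-n_0}\mu$. Apply Theorem 3.1 to $\nu$, and then Theorem 2.1. □

### 3.2 Prediction with a Finite Horizon

For $s\ge2$, let $\mathcal C_s$ be the set of circuits with $s$ inputs, $s$ outputs and at most $s$ gates. We identify them with codes of a common length $O(s\log s)$. A circuit of size at most $s$ is regarded as a member of $\mathcal C_s$ by adding unused inputs and trailing constant outputs.

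A *predictor* is a circuit $Q$ that maps $C\in\mathcal C_s$ and a string $\sigma$ with $|\sigma|<2s$ to a probability $Q_C(1|\sigma)$. It defines a distribution $Q_C$ on $\{0,1\}^{2s}$. We say that $Q$ *covers* $C$ if
$$Q_C(C(r)\,r)\ge2^{-s-1/s}\quad\text{for all }r\in\{0,1\}^s.\tag{1}$$
Thus $Q$ predicts the output first and the coins afterwards. Summing (1) over $r$ gives
$$Q_C(x)\ge2^{-1/s}\Pr_r[C(r)\text{ begins with }x]\quad\text{for all }|x|\le s.\tag{2}$$

We consider two statements that differ in the order of their quantifiers.

- $\mathrm{Pred}^*$: there is $c$ such that, for every $s$, one predictor of size at most $s^c$ covers all $C\in\mathcal C_s$.
- $\mathrm{Pred}$: there is $c$ such that, for every $s$, each $C\in\mathcal C_s$ is covered by some predictor of size at most $s^c$.

**Proposition 3.3.** *Let $\gamma\in(0,1)$ be rational. Then $\mathrm{Av}^*(\gamma)$, $\mathrm{Pred}^*$ and the non-existence of auxiliary-input hitting set generators are equivalent. So are $\mathrm{Av}(\gamma)$, $\mathrm{Pred}$ and the non-existence of hitting set generators.*

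### 3.3 Proof of Proposition 3.3

*Proof.* Assume $\mathrm{Pred}^*$ and let $g$ be a generator. From $z$ we can efficiently compute a circuit $C\in\mathcal C_s$ for $v\mapsto g(z,v)$, where $s=b^{O(1)}$. Reject $y$ exactly when $Q_C(y)\ge\frac23\,2^{-(b-1)}$. By (2), every output of $g(z,\cdot)$ is rejected. At most $\frac34\,2^b$ strings are rejected, so $g$ is avoided. If $g$ is plain, there is only one $C$ for each $b$, and $\mathrm{Pred}$ suffices.

It remains to show that $\mathrm{Av}^*(\gamma)$ implies $\mathrm{Pred}^*$ (the *auxiliary case*) and that $\mathrm{Av}(\gamma)$ implies $\mathrm{Pred}$ (the *plain case*). We treat the two together. For each fixed $s$, covering predictors of some size exist by rounding the exact conditional probabilities. So we may assume that $s$ is large.

**The generator.** Given $z\in\{0,1\}^b$, the generator $g$ reads the following from its seed, where $n=2s$:

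1. a self-delimiting header containing numbers $s,N,k_1,\dots,k_n$ with $0\le k_i\le N$, and in the plain case also a circuit $C\in\mathcal C_s$;
2. strings $r^1,\dots,r^N\in\{0,1\}^s$;
3. a string $w$ of length $b-\sum_ik_i$.

In the auxiliary case it reads circuits $C^1,\dots,C^N\in\mathcal C_s$ from $z$. In the plain case it puts $C^j=C$. Let
$$X^j=C^j(r^j)\,r^j,\qquad Y_i=(X^1_i,\dots,X^N_i).$$
Let $H_i$ be the $k_i\times N$ Toeplitz matrix read from the $i$-th block of $2N$ bits of $w$. The output is
$$w\ H_1Y_1\ \cdots\ H_nY_n .$$
If the parsing fails or needs more than $b-\lceil b^\gamma\rceil$ bits of the seed, the output is $0^b$. This is one fixed generator of stretch $b^\gamma$. Let $T_b$ be polynomial-size circuits avoiding it.

Fix an integer $d\ge6$ with $d-1>(d+2)\gamma$, and put
$$\delta=\frac1s,\qquad \theta=\frac{\delta}{16n},\qquad N=s^d,\qquad \eta=\frac1{16nN}.$$
Let $b$ be the power of 2 with $Ns^2\le b<2Ns^2$.

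An *example* is a pair $(C,r)$ with $r\in\{0,1\}^s$. In the auxiliary case $C$ ranges over $\mathcal C_s$. In the plain case it is the one circuit to be covered. The *loss* of $Q$ on the example is $-\log Q_C(C(r)r)$. We need a predictor with loss at most $s+\delta$ on every example.

**One distribution of examples.** We claim that, for every distribution $\pi$ on examples, some predictor of size $s^{O(1)}$ has expected loss at most $s+\delta/2$. The size bound will not depend on $\pi$.

Let $(C,r)\sim\pi$ and $X=C(r)r$. For each $i\le n$, apply Lemma 2.6 to $V_i=(C,X_{<i})$ and the bit $X_i$. We take $S=2|T_b|+b^{c_0}$, where $c_0$ is a large absolute constant. We obtain functions $p_i$ and circuits $q_i$. Put $h_i=E[\mathrm{Ent}(p_i(V_i))]$. Together the $q_i$ form a predictor of size $s^{O(1)}$ with expected loss at most $\sum_ih_i+n\eta$. Since $n\eta\le\delta/4$, it suffices to prove
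$$\sum_ih_i\le s+\delta/4.\tag{3}$$

Suppose that (3) fails, and let $k_i=\max\{0,\lfloor N(h_i-2\theta)\rfloor\}$. Then
$$\sum_ik_i-Ns\ \ge\ N\delta/8-n\ =\ s^{d-1}/8-2s .$$
The header has length $O(s\log N)$, and $b^\gamma\le2s^{(d+2)\gamma}$. Hence items 1–3 occupy at most $b-\lceil b^\gamma\rceil$ bits. Moreover, $N$ codes fit into $z$, and $|w|\ge2Nn$. So the parsing succeeds with these parameters.

Draw $N$ independent examples $(C^j,r^j)$ from $\pi$, and let $z$ list their circuits. Let $w$ and $U_i\in\{0,1\}^{k_i}$ be independent uniform strings. For $0\le i\le n$ put
$$a_i=\Pr[\,T_b(z,\ w\,H_1Y_1\cdots H_iY_i\,U_{i+1}\cdots U_n)=1\,].$$
We have $a_0\ge1/4$. We also have $a_n=0$, because $T_b$ rejects every output of $g$, however its seed is distributed. This is why $\pi$ need not be samplable.

Fix $i$, and write $V_i^j=(C^j,X^j_{<i})$. Let $Y_i'$ be obtained by tossing, independently for each $j$, a coin with bias $p_i(V_i^j)$. Define $a_i'$ as $a_i$ with $Y_i'$ in place of $Y_i$.

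Replace the coordinates of $Y_i$ by those of $Y_i'$ one at a time. At the $j$-th replacement, fix $w$, the strings $U_{i+1},\dots,U_n$, and the other examples together with their coins. These are independent of the $j$-th example and its coin. The output of $T_b$ is now a function $t(v,\beta)$ of $v=V_i^j$ and of the bit $\beta$ being replaced. The function $f=t(\cdot,1)-t(\cdot,0)$ has a circuit of size at most $S$. The replacement changes the acceptance probability by
$$|E[(X_i-p_i(V_i))f(V_i)]|\le\eta.$$
Therefore $|a_i-a_i'|\le N\eta$.

If $k_i=0$, then $a_i'=a_{i-1}$. Otherwise, let $\mathbf V=(V_i^1,\dots,V_i^N)$. The negative logarithm of the conditional probability of $Y_i'$ given $\mathbf V$ is a sum of $N$ independent variables. Each has mean $h_i$ and second moment at most 3, because $p\log^2p<3/2$ on $(0,1)$. By Chebyshev's inequality, the sum is at least $N(h_i-\theta)\ge k_i+N\theta$ except with probability $3/(N\theta^2)$. The rest of the input of $T_b$ is a function of $\mathbf V$, $H_i$ and independent coins. Lemma 2.5 gives
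$$|a_i'-a_{i-1}|\le\frac3{N\theta^2}+2^{-N\theta/2}.$$

Summing over $i$, we obtain
$$\frac14\le a_0-a_n\le\frac1{16}+n\Big(\frac3{N\theta^2}+2^{-N\theta/2}\Big).$$
The last term is $O(s^{5-d})$, which is a contradiction for large $s$. This proves (3) and the claim.

**All examples at once.** We use the minimax theorem and sampling, as in [12]. There are finitely many examples and finitely many predictors within the size bound of the claim. So some distribution on these predictors has expected loss at most $s+\delta/2$ on each example.

All their losses are at most $s^{O(1)}$, since their outputs have $s^{O(1)}$ bits. There are $2^{O(s\log s)}$ examples. By Hoeffding's inequality and a union bound, there is a list of $s^{O(1)}$ predictors whose average loss is at most $s+\delta$ on every example. We take the length of the list to be a power of 2.

Let $Q$ output the average of their next-bit probabilities. By the convexity of $-\log$, applied at each bit, the loss of $Q$ is at most their average loss. This is (1). □

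### 3.4 Proof of Theorem 3.1: Construction of the Prediction

Clearly (ii) implies (i), and (i) implies (iii). Here we show that (iv) implies (ii).

It is not enough to switch from one finite-horizon predictor to the next. The next one may give the past much more weight than the previous one did, and then its conditional predictions carry no guarantee. We instead maintain a circuit that guesses the hidden coins.

*Proof.* By Proposition 3.3, $\mathrm{Pred}^*$ holds with some exponent $c$. Let $\mu$ be sampled by circuits $G^N$ of size at most $N^a$. Put $N_0=m_0=0$, let $N_1\ge3$, and for $j\ge1$ put
$$N_{j+1}=N_j^d,\qquad m_j=m(N_j),\qquad s_j=3N_j^a,\qquad \kappa_j=\prod_{i=1}^j2^{-1/s_i}.$$
The integer $d\ge2$ will depend only on $a$ and $c$.

At stage $j$ we define $\xi$ on strings of length at most $N_j$. We also define a circuit $I_j(x,u)$ of size at most $N_{j+1}$ such that
$$\xi(x)\,\Pr_u[I_j(x,u)=r]\ \ge\ \kappa_j2^{-m_j}\quad\text{whenever }r\in\{0,1\}^{m_j}\text{ and }x=G^{N_j}(r).\tag{4}$$
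At stage 0 the strings $x$ and $r$ are empty and $\kappa_0=1$.

Let $j\ge1$. For $x\in\{0,1\}^{N_{j-1}}$, define a circuit $C_x$ with inputs $u$ and $v\in\{0,1\}^{m_j-m_{j-1}}$. It computes $r=I_{j-1}(x,u)$. It then outputs the last $N_j-N_{j-1}$ bits of $G^{N_j}(rv)$, followed by $rv$. Its size is at most $s_j$. Let $Q$ be a predictor of size at most $s_j^c$ covering all of $\mathcal C_{s_j}$, and put
$$\xi(xy)=\xi(x)\,Q_{C_x}(y)\qquad(|y|\le N_j-N_{j-1}).$$
For $|xy|=N_j$, let $I_j(xy,\cdot)$ draw $m_j$ further bits from $Q_{C_x}(\cdot|y)$. This can be done exactly, because the probabilities are dyadic.

To verify (4), let $G^{N_j}(rv)=xy$ with $|r|=m_{j-1}$. Then $x=G^{N_{j-1}}(r)$. By (2) and the induction hypothesis,
$$\begin{aligned}\xi(xy)\Pr[I_j(xy,\cdot)=rv]&=\xi(x)\,Q_{C_x}(y\,rv)\\&\ge2^{-1/s_j}\,\xi(x)\Pr[I_{j-1}(x,\cdot)=r]\,2^{-|v|}\ \ge\ \kappa_j2^{-m_j}.\end{aligned}$$

Next we bound the sizes. The new circuits insert $x$ into a fixed code to obtain $C_x$, and evaluate $Q$ at most $s_j$ times. So their size is at most $s_j^{c'}$, where the integer $c'$ depends only on $c$. With $d=(a+1)c'$ this is at most $N_{j+1}$, as required. If $j\ge2$ and $N_{j-1}<n\le N_j$, then the circuit for the $n$-th prediction has size at most $N_{j+1}\le n^{d^2}$. Hence $\xi$ is feasible.

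Finally, summing (4) over all $r$ with $G^{N_j}(r)=x$ gives $\xi(x)\ge\kappa_j\mu(x)$ for $|x|=N_j$. The same inequality follows for shorter strings by additivity. If $N_1$ is large enough, then $\kappa_j\ge1/(1+\epsilon)$ for all $j$. □

### 3.5 Proof of Theorem 3.1: Construction of the Test

We show that (iii) implies (iv). One might print a random $z$ followed by $g(z,v)$, and use the predictor as a test. This fails, because the predictor can move weight to a few difficult $z$ and afterwards afford to predict badly. We therefore print an encoding of $z$ that only a much larger circuit can read. The following lemma provides the encoding. It is in the spirit of extractors for recognizable sources [16].

**Lemma 3.4.** *There is $i_0$ with the following property. Let $i\ge i_0$, $b=2^i$ and $2i\le j\le b$. Then there is a table $K_{i,j}:\{0,1\}^j\to\{0,1\}^b$ such that*
$$\Pr_{u\in\{0,1\}^b}\big[(z\oplus K_{i,j}(u_{\le j}))\,u\in\mathcal B\big]\le\tfrac1{10}$$
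*for every $z\in\{0,1\}^b$ and every $\mathcal B\subseteq\{0,1\}^{2b}$ of density at most $1/20$ that is decided by a circuit of size at most $2^{j/2}$.*

*Proof.* Choose the table uniformly at random, and fix $z$ and $\mathcal B$. The displayed probability is an average of $2^j$ independent variables in $[0,1]$, one for each value of $u_{\le j}$. Its expectation is the density of $\mathcal B$. By Hoeffding's inequality it exceeds $1/10$ with probability at most $\exp(-2^j/200)$. Since $b\le2^{j/2}$, there are only $2^{O(j2^{j/2})}$ pairs $(z,\mathcal B)$. A union bound finishes the proof. □

*Proof that (iii) implies (iv).* By Proposition 3.3 it suffices to prove $\mathrm{Av}^*(1/2)$. Let $g$ have stretch $\sqrt b$.

We define $\mu$ by printing epochs $j=1,2,\dots$. Epoch $j$ begins with a *key* $e^ju^j$, where $e^j,u^j\in\{0,1\}^{2^j}$ are uniform. Then, for each $i\ge i_0$ with $2i\le j\le2^i$ in turn, it prints the *challenge* $(i,j)$, namely
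$$g(z,v)\,v,\qquad\text{where } z=e^i\oplus K_{i,j}(u^i_{\le j})$$
and $v$ is a fresh uniform seed.

The first $j$ epochs have total length less than $2^{j+3}$. The challenges of epoch $j$ come after position $2^{j+1}$, and each of their tables has at most $4^j$ bits. Hence $\mu$ is samplable. All coins are printed. So, at a given boundary between keys or challenges, all possible histories $h$ have the same probability $\mu(h)$, which is a known power of 2.

Let $\xi$ be feasible with regret $\rho(n)=n^{o(1)}$ against $\mu$. Fix a large $b=2^i$. Choose a possible history $h_0$ of the first $i-1$ epochs with $\xi(h_0)\le\mu(h_0)$. One exists because the $\mu$-probabilities of these histories sum to 1. By Markov's inequality,
$$\mathcal B=\{x\in\{0,1\}^{2b}:\ \xi(h_0x)>20\,\mu(h_0x)\}$$
has density at most $1/20$. It is decided by a circuit of size at most $b^c$, for an integer $c\ge1$ independent of $i$. Put $j=2ci$. Then $2^{j/2}=b^c$, and $2i\le j\le b$ for large $i$.

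Consider the following randomized test on $(z,y)\in\{0,1\}^b\times\{0,1\}^b$.

1. Choose $u\in\{0,1\}^b$ uniformly, and append the key $x=(z\oplus K_{i,j}(u_{\le j}))\,u$ to $h_0$.
2. Continue the process with fresh coins until just before challenge $(i,j)$. Call the resulting history $h$.
3. Reject if and only if $\xi(hy)\ge2^{12-b}\mu(h)$.

Since $|hy|<8b^{2c}$, the test has size $b^{O(1)}$.

After $h$, the next challenge uses the auxiliary input $z$. So if $y$ is in the range of $g(z,\cdot)$, then
$$\xi(hy)\ge2^{-\rho(|hy|)}\mu(hy)\ge2^{\sqrt b-\rho(|hy|)-b}\mu(h).$$
As $\rho(|hy|)=b^{o(1)}$, for large $b$ such a $y$ is rejected for every choice of the coins.

For each $z$, Lemma 3.4 gives $x\notin\mathcal B$ with probability at least $9/10$. Given such an $x$, the continuation is drawn from $\mu(\cdot|h_0x)$, so
$$E\Big[\frac{\xi(h)}{\mu(h)}\ \Big|\ x\Big]\le\frac{\xi(h_0x)}{\mu(h_0x)}\le20 .$$
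Call $h$ *good* if $\xi(h)\le200\,\mu(h)$. By Markov's inequality, $h$ is good with probability at least $4/5$. The history $h$ does not depend on $y$. If it is good, the fraction of rejected $y$ is at most $200/2^{12}<1/2$.

Since $2^b5^{-b}<1$, we can fix $b$ choices of the coins so that, for every $z$, at least one of them produces a good history. Accept $(z,y)$ if any of these $b$ runs accepts. This circuit avoids $g$ at length $b$. □

## 4 Unbounded Regret

When domination fails, we can still ask how fast the regret must grow. The answer depends on the other half of Proposition 3.3.

**Theorem 4.1.** *The following are equivalent.*

*(i) There is no hitting set generator.*

*(ii) For every samplable $\mu$ and every $\gamma>0$, some feasible measure has regret $O(n^\gamma)$ against $\mu$.*

*(iii) There is $\gamma<1$ such that, against every samplable measure, some feasible measure has regret $O(n^\gamma)$.*

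*Proof.* Assume (i), so that $\mathrm{Pred}$ holds. Fix an integer $d\ge\max\{2,1/\gamma\}$. For $j\ge1$, apply (2) to $G^N$ with $N=2^{dj}$. This gives a distribution $Q^j$, with next-bit circuits of size $2^{O(j)}$, such that $Q^j(x)\ge\mu(x)/2$ for $|x|\le2^{dj}$.

Let $\xi_j$ follow $Q^j$ at the positions in $(2^j,2^{dj}]$ and predict $1/2$ elsewhere. Then
$$\xi_j(x)\ge2^{-2^j}Q^j(x)\ge2^{-2^j-1}\mu(x)\qquad(|x|\le2^{dj}).$$
Put $\xi=\sum_{j\ge1}2^{-j}\xi_j$. Using the least $j\geq 1$ with $2^{dj}\ge n$, we see that $\xi$ has regret $O(n^{1/d})$. If $|x|=n$ and $2^j\ge n$, then $\xi_j(x)=2^{-n}$. So $\xi(x)$ is computed exactly by a circuit of size $n^{O(1)}$. Remark 2.3 now gives (ii), and (ii) clearly implies (iii).

Assume (iii). Take a positive rational $\gamma'\in(\gamma,1)$ and a plain generator $g$ of stretch $b^{\gamma'}$. Let $\mu$ print $g(0^b,v)\,v$ for $b=2,4,8,\dots$, each time with a fresh seed. Let $\xi$ be feasible with regret $O(n^\gamma)$ against $\mu$.

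For each $b$, fix a possible history $h$ ending just before that block with $\xi(h)\le\mu(h)$. Reject $y\in\{0,1\}^b$ exactly when $\xi(hy)\ge2^{1-b}\mu(h)$. At most half of the strings are rejected. Since $|hy|=O(b)$, every output $y$ of $g$ satisfies
$$\xi(hy)\ge2^{b^{\gamma'}-O(b^\gamma)-b}\mu(h),$$
so it is rejected when $b$ is large. Thus $\mathrm{Av}(\gamma')$ holds, and Proposition 3.3 gives (i). □

Call a class of languages *easy on average* if, for each language in it and each polynomial-time samplable ensemble of inputs, some deterministic polynomial-time algorithm never errs and gives up with probability at most $1/4$ at each length. This follows from the usual errorless notion of average polynomial time.

**Corollary 4.2.** *If $\mathrm{NP}$ is easy on average, then $\mathrm{Pred}$ and the conditions of Theorem 4.1 hold. If the polynomial hierarchy is easy on average and $\mu$ is sampled by a polynomial-time Turing machine, then the predictions in Theorem 4.1(ii) can be computed in deterministic polynomial time.*

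*Proof.* The first step is standard (see [6]). The range of a plain generator is in $\mathrm{NP}$ and has density at most $1/2$. Run the errorless algorithm for it under the uniform distribution, and accept when the answer is "no". This avoids the generator.

For the second claim, condition (1) is a $\mathrm{coNP}$ property of $(Q,C)$. Consider, for each $N$, the first predictor within the size bound of $\mathrm{Pred}$ that covers $G^N$. The bits of these predictors, indexed in unary, form a language in the polynomial hierarchy. This language is in $\mathrm P$, by the ensemble concentrated on the unary strings. Hence the circuits for the $Q^j$ above can be constructed in polynomial time. □

Theorems 3.1 and 4.1 leave exactly three possibilities.

| Hitting set generators | Regret of feasible measures against all samplable ones |
|---|---|
| None, even with auxiliary input | Every constant $\epsilon>0$ is attainable |
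| Only with auxiliary input | $O(n^\gamma)$ is attainable for every $\gamma>0$, but $n^{o(1)}$ is not |
| Plain ones exist | $O(n^\gamma)$ is attainable for no $\gamma<1$ |

The first case holds if $\mathrm{NP}\subseteq\mathrm{P/poly}$, and the third if there are pseudorandom generators secure against circuits. We show that the second occurs relative to an oracle.

All the proofs above relativize. Circuits then have oracle gates, each counted by its number of wires, and generators and computability are taken relative to the oracle. For convenience we use an oracle whose answers are strings no longer than the query. It can be coded as a set with polynomial overhead.

**Theorem 4.3.** *Relative to some oracle, regret $O(n^\gamma)$ is attainable by feasible measures against every samplable measure for every $\gamma>0$, but some samplable measure is not m-dominated by any feasible measure.*

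The oracle reveals more information to longer queries, an idea used by Impagliazzo [9]. The lower bound is an encoding argument in the style of Gennaro and Trevisan [2].

*Proof.* It suffices to make $\mathrm{Av}(1/2)$ true and $\mathrm{Pred}^*$ false. For each nonempty string $i$, with $k=|i|$, choose independently and uniformly
$$w_i\in\{0,1\}^k,\qquad y_i\in\{0,1\}^{2k},\qquad p_{i,0},\dots,p_{i,k}\in\{0,1\}^{3k}.$$
Let $p_i=p_{i,0}\cdots p_{i,k}$. The first part $O$ of the oracle answers the *successful* query $(i,p_i,w_i)$ with $y_i$. It answers every other query $(i,p,w)$ with $0^{2k}$.

Put $t_\ell=2^{2^\ell}$, and call $i$ *long at level $\ell$* if $|i|\ge2^\ell$. The second part of the oracle consists of tests $T_0,T_1,\dots$. A query to $T_\ell$ must be padded to length greater than $t_\ell$. We define $T_\ell$ by induction.

Fix an efficient universal oracle machine. For each program, form a tree of possible runs of $t_\ell$ steps as follows.

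- Queries to $T_0,\dots,T_{\ell-1}$ are answered truthfully. So are queries to $O$ whose index is not long at level $\ell$.
- Suppose that a query has a long index $i$ of length $k$, and no success for $i$ has been declared on the current branch. One child answers $0^{2k}$. Another $2^{2k}$ children declare the query successful, one for each possible answer.
- Once a success for $i$ has been declared, that query always gets the same answer, and the other queries with index $i$ get $0^{2k}$.

A leaf is *plausible* if each query declared successful on its branch contains the correct segment $p_{i,\ell}$. The true run is a plausible leaf. Let $R_{\ell,m}$ be the set of outputs at plausible leaves of programs of length less than $m$. The test $T_\ell$ rejects $y$ exactly when $y\in R_{\ell,m}$ for $m=|y|-2^{\ell+1}-1$.

By induction, $T_\ell$ depends only on the data of indices that are not long at level $\ell$, and on the segments $p_{i,\ell'}$ with $\ell'\le\ell$. In particular, the trees at level $\ell$ are independent of the segments $p_{i,\ell}$ with $i$ long at level $\ell$.

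**$\mathrm{Av}(1/2)$ holds almost surely.** Condition on the trees at level $\ell$. Give weight $2^{-3k}$ to an edge declaring a success for an index of length $k$, and weight 1 to every other edge. The declared successes on a branch have distinct indices. So the probability that a leaf is plausible is at most the product of the weights on its branch. The weights leaving a branching node sum to $1+2^{-k}\le1+1/t_\ell$. Hence each program has at most $(1+1/t_\ell)^{t_\ell}<3$ plausible leaves in expectation.

By Markov's inequality, the probability that $|R_{\ell,m}|>t_\ell^22^m$ for some $m\le t_\ell$ is at most $3/t_\ell$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $\ell$. For the other $\ell$, the test $T_\ell$ rejects at most half of the strings of each length $b\le t_\ell$.

Now let $g$ be a plain generator of stretch $\sqrt b$. Its outputs have programs of length $b-\sqrt b+O(\log b)$ running in time $b^d$, for some $d\ge1$. Take the least $\ell$ with $t_\ell\ge b^d$. Then $t_\ell\le b^{2d}$ and $2^{\ell+1}=O(\log b)$. So, for large $b$, one gate for $T_\ell$ has polynomial size and avoids $g$.

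**$\mathrm{Pred}^*$ fails almost surely.** For $|i|=k$, let $C_i$ be the circuit $w\mapsto O(i,p_i,w)$, which has size $O(k^2)$. Put $q=\lfloor2^{\sqrt k}\rfloor$. If $\mathrm{Pred}^*$ holds, then by (2), for all large $k$ there is a predictor $Q$ with
$$Q_{C_i}(y_i)\ge2^{-k-1}\quad\text{for all }i\in\{0,1\}^k.\tag{5}$$
Moreover, $Q$ has a code of length at most $q$, and computing $Q_{C_i}(y)$ takes at most $q$ queries, each of length at most $q$. We show that such a $Q$ exists with probability at most $2^{-k}$ for large $k$.

Fix all the random data except the pairs $(w_i,y_i)$ with $|i|=k$, which consist of $3k2^k$ uniform bits. The tests that $Q$ can query have $2^\ell<k$, so they are now fixed. So are the codes of the $C_i$.

Suppose that $Q$ exists. Join distinct $i,j\in\{0,1\}^k$ if the computation of $Q_{C_i}(y_i)$ makes the successful query for $j$, or conversely. This graph has at most $q2^k$ edges. By Turán's theorem it has an independent set $J$ of size $\lceil2^k/(2q+1)\rceil$. Let $O'$ be $O$ with all answers for indices in $J$ replaced by $0^{2k}$.

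We describe all the pairs. First give $Q$, the set $J$, and the pairs with indices outside $J$. The set $J$ takes $O(|J|\log q)$ bits, and these data determine $O'$. For $i\in J$, the computation of $Q_{C_i}(y_i)$ with $O'$ agrees with the true one until it makes the successful query for $i$. We use one bit to distinguish two cases.

- If it makes this query, give $y_i$ and the number of the first such query. These determine $w_i$.
- Otherwise, give $w_i$ and the rank of $y_i$ among the strings $y\in\{0,1\}^{2k}$ with $Q_{C_i}(y)\ge2^{-k-1}$ under $O'$. There are at most $2^{k+1}$ of them, and $y_i$ is one of them by (5).

In either case the pair takes $2k+O(\log q)$ bits instead of $3k$. The total saving is $|J|(k-O(\sqrt k))-O(q)$ bits, which exceeds $k+1$ for large $k$. Hence $Q$ exists with probability at most $2^{-k}$. The Borel–Cantelli lemma completes the proof. □

We leave two questions open. Does Theorem 3.1 have an analogue in which samplers, predictions and tests are all uniform polynomial-time algorithms? Do its conditions imply $\mathrm{NP}\subseteq\mathrm{P/poly}$?
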